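# On the Collapse of Separable Zero-Sum Games: A Proof by Double Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of [Cai, Daskalakis 2011] that a polymatrix game with constant total payoff can be rewritten in polynomial time so that every edge is constant-sum and no player's payoff changes. The proof defines one array, indexed by edges and players, and sums its rows and its columns. It needs no structural lemma about the payoff matrices and no induction. The same argument applies to games on hypergraphs and, with an additive error in the payoffs, to games whose total is only nearly constant.

For constant-sum polymatrix games we also give complete proofs, assembled from known ideas, of the accompanying minmax theorem: equilibria exist, form a convex set, can be found by linear programming, and are approached by the time averages of no-regret play. We use no fixed point theorem, no linear programming duality, and no two-player minmax theorem.

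## 1 Introduction

Von Neumann's minmax theorem [14] concerns two players, one of whom wins what the other loses. With three players the zero-sum condition alone is of little help, since computing an equilibrium is then PPAD-complete [6, 5]. This raises two questions. *What additional structure lets the theorem survive with many players? And how short can the explanation be?*

Daskalakis and Papadimitriou [7] answered the first question for networks in which each node plays a zero-sum game against each neighbor, using one strategy against all of them. They showed that in these games:

1. the Nash equilibria form a convex set;
2. linear programming finds an equilibrium in polynomial time;
3. the time averages of no-regret play approach the set of equilibria.

**From a Global Condition to a Local One.** The *separable zero-sum games* of Bregman and Fokin [1] only require the payoffs to cancel over the network as a whole. For example, place a broker between two clients. She earns nothing, and decides whether one dollar passes from the first client to the second. The total payoff is always zero, yet neither edge is constant-sum. The remedy here is evident: record that she collects the dollar on one edge and pays it out on the other. The main theorem of Cai and Daskalakis says that such a remedy always exists. We state it for an arbitrary constant total.

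**Theorem 1.1.** (Cai and Daskalakis [4]) *For every separable constant-sum game there is a pairwise constant-sum polymatrix game, with the same graph and strategy sets, that gives every player the same payoff in every strategy profile. Each new matrix entry is a signed sum of at most five old entries on the same edge, so the new game is computable in polynomial time.*

Every pairwise constant-sum game is separable constant-sum, so the two classes coincide up to representation. Combining this collapse with [7], Cai and Daskalakis obtained their generalization of the minmax theorem.

**Theorem 1.2.** (Cai and Daskalakis [4]) *Every separable constant-sum game has a Nash equilibrium and satisfies (1), (2) and (3). If each of the $n$ players has regret at most $g(T)$ after $T$ rounds, their average strategies form an $n\,g(T)/T$-approximate Nash equilibrium.*

The proof of Theorem 1.1 in [4] takes four lemmas. The first shows that on every edge the matrix $S$ of the two endpoints' combined payoffs satisfies

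$$S_{1,1}+S_{i,j}=S_{1,j}+S_{i,1}. \tag{1.1}$$

This identity makes two different formulas for the new matrices agree. The second lemma uses both formulas to show that the new edges are constant-sum. The third shows that equality of payoffs survives a single deviation, with separate arguments for the deviator and for her neighbors. The fourth is an induction over deviations. The collapse also appears in the later paper of Cai, Candogan, Daskalakis and Papadimitriou [3]. We know of no earlier proof that avoids (1.1).

**Charging the Player Who Moves.** Our proof replaces all four lemmas by the following argument. Start everyone at strategy 1, and let the players move to their chosen strategies one at a time, in a fixed order. When a player moves, charge her on each edge the amount by which she has changed that edge's total. *The charges to one player add up to zero*, because the total over the network never changes. *The charges on one edge add up to the whole change in that edge's total*, so after they are deducted the edge is constant-sum. Section 3.1 writes these two sentences as two equations.

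The resulting matrices are those of [4] (see Appendix B), and a player-by-player walk from the all-ones profile already occurs in the induction there. Our contribution is to use the walk to *define* the transformation, which makes both of its properties immediate. The charges are marginal contributions along an ordering, as in Shapley's work [13]; Deng and Papadimitriou [8] computed the Shapley value edge by edge for cooperative games on graphs. Shifting terms between edges without changing their sum is also familiar from the equivalent transformations of max-sum problems [15].

**The Minmax Properties.** A short direct route to property (2) is already known. It uses a linear program pointed out by Candogan, recorded in [4, Remark 3.1(c)] and developed in [3]. Direct proofs of (3) appear in [4, Lemma 3.6] and, for concave payoffs, in [9]. Sections 3.2 and 3.3 follow these arguments, expressed through the function of Nikaidô and Isoda [12].

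The one substantial step on this route is the existence of an equilibrium, which is usually taken from Nash's theorem or from duality. We prove it in a few lines by minimizing the sum-of-squares potential of Brown and von Neumann [2]; see also [11]. We claim no new idea in this part. The only external result we need beyond elementary analysis is that rational linear programs can be solved in polynomial time [10].

**Beyond Pairwise Interactions.** Identity (1.1) can fail when an edge has more than two members. Our argument does not use it, and so proves more at no extra cost.

**Theorem 1.3.** *Consider a game on a hypergraph in which a change of strategy by one player alters the total payoff by at most $\delta$. There is a game with the same hypergraph and strategy sets in which every hyperedge is constant-sum, and in which every player's payoff is within $\delta$ of her original payoff in every profile. It is computable in time polynomial in the size of the local payoff tables. In particular, if the total payoff is constant, all payoffs are preserved exactly.*

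## 2 Definitions

A *polymatrix game* has players $V=\{1,\dots,n\}$, who are the nodes of an undirected graph $(V,E)$. Player $u$ has pure strategies $[m_u]=\{1,\dots,m_u\}$. A pure profile is written $f=(f_1,\dots,f_n)$, and $\mathbf 1=(1,\dots,1)$. Each edge $e=\{u,v\}$ carries real matrices $A^{u,v}$ and $A^{v,u}$, which pay its endpoints

$$A^e_u(f)=A^{u,v}_{f_u,f_v}\qquad\text{and}\qquad A^e_v(f)=A^{v,u}_{f_v,f_u}.$$

In statements about running time the entries are rational. The *payoff* of player $u$, the *total on edge* $e$, and the *total payoff* are

$$P_u=\sum_{e\ni u}A^e_u,\qquad S_e=\sum_{u\in e}A^e_u,\qquad W=\sum_{u\in V}P_u=\sum_{e\in E}S_e .$$

**Definition 2.1.** *A polymatrix game is* separable constant-sum *if $W$ equals a constant $c$ on all pure profiles, and* separable zero-sum *if moreover $c=0$. It is* pairwise constant-sum *if each $S_e$ is constant, with a constant that may depend on $e$.*

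The mixed profiles $x=(x_1,\dots,x_n)$ form a product of simplices $X\subset\mathbb R^{m_1+\dots+m_n}$. We identify the pure profiles with the vertices of $X$. Payoffs extend to $X$ by expectation, with the players randomizing independently. Thus, if $u$ plays $y_u$ and the others follow $x$, she receives

$$P_u(y_u,x_{-u})=\sum_{v:\{u,v\}\in E}y_u^{T}A^{u,v}x_v .$$

Her *gain* at $x$ is $\max_{y_u}P_u(y_u,x_{-u})-P_u(x)$, which is nonnegative. A profile is an *$\epsilon$-approximate Nash equilibrium* if every gain is at most $\epsilon$, and a *Nash equilibrium* if every gain is zero.

## 3 Constant-Sum Polymatrix Games

Fix a separable constant-sum game with total payoff $c$. Section 3.1 proves Theorem 1.1. Sections 3.2 and 3.3, which can be read independently of it, prove Theorem 1.2.

### 3.1 The Transformation by Double Counting

*Proof of Theorem 1.1:* For a pure profile $f$ let $f^k=(f_1,\dots,f_k,1,\dots,1)$, so that $f^0=\mathbf 1$ and $f^n=f$. For every edge $e$ and player $u$ define the *charge*

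$$D^e_u(f)=S_e(f^u)-S_e(f^{u-1}).$$

It depends only on the strategies of the members of $e$. It vanishes when $u\notin e$, since $f^u$ and $f^{u-1}$ agree outside coordinate $u$. Summing over edges, and then over players, therefore gives

$$\sum_{e\ni u}D^e_u(f)=\sum_{e\in E}D^e_u(f)=W(f^u)-W(f^{u-1}), \tag{3.1}$$

$$\sum_{u\in e}D^e_u(f)=\sum_{u=1}^{n}D^e_u(f)=S_e(f)-S_e(\mathbf 1). \tag{3.2}$$

Let the new game pay $B^e_u=A^e_u-D^e_u$ to each member $u$ of each edge $e$. Since $W$ is constant, (3.1) is zero, so every player keeps her payoff in every pure profile, and hence in every mixed one. By (3.2), the new total on $e$ is the constant $S_e(\mathbf 1)$. Each value of $B^e_u$ is a signed sum of five entries of the matrices on $e$. ∎

### 3.2 Equilibria and Linear Programming

For $x,y\in X$ define

$$Q(y,x)=\sum_{u}\big(P_u(y_u,x_{-u})-P_u(x)\big)=\sum_{u}\ \sum_{v:\{u,v\}\in E}y_u^TA^{u,v}x_v\;-\;c .$$

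The two expressions agree because $\sum_uP_u(x)$ is an expectation of $W$. The first shows that $Q(x,x)=0$. The second shows that $Q$ is affine in each argument separately.

Let $\Gamma(x)=\max_{y\in X}Q(y,x)$. The strategies $y_u$ are optimized independently, so $\Gamma(x)$ is the sum of the players' gains. As gains are nonnegative,

$$x\text{ is a }\Gamma(x)\text{-approximate equilibrium, and is an equilibrium iff }\Gamma(x)\le 0. \tag{3.3}$$

The following lemma is proved from first principles in Appendix A.

**Lemma 3.1.** *There is an $x\in X$ with $\Gamma(x)\le0$. Hence a Nash equilibrium exists.*

*Proof of Property (1):* By (3.3), the equilibria are the points $x\in X$ that satisfy the affine inequalities $Q(y,x)\le 0$ for all $y\in X$. This is a convex set. ∎

*Proof of Property (2):* Consider the following linear program, which has polynomial size:

$$\min\ \sum_u w_u\qquad\text{s.t.}\qquad x\in X,\qquad w_u\ge P_u(i,x_{-u})\quad\text{for all }u\in V,\ i\in[m_u].$$

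For fixed $x$ the least feasible value of the objective is $c+\Gamma(x)\ge c$. By Lemma 3.1 the optimum is $c$. So by (3.3) the $x$-parts of the optimal solutions are exactly the Nash equilibria. ∎

### 3.3 Convergence of No-Regret Play

**Definition 3.1.** *Given mixed profiles $x^{(1)},x^{(2)},\dots$, the* regret *of player $u$ after $T$ rounds is*

$$r_u(T)=\max_{y_u}\sum_{t=1}^T\Big(P_u\big(y_u,x^{(t)}_{-u}\big)-P_u\big(x^{(t)}\big)\Big).$$

*The play is* no-regret *if there is a function $g(T)=o(T)$ with $r_u(T)\le g(T)$ for all $u$ and $T$.*

*Proof of Property (3):* Let $\bar x^{(T)}=\frac1T\sum_{t=1}^Tx^{(t)}$. Since $Q$ is affine in its second argument,

$$\Gamma\big(\bar x^{(T)}\big)=\frac1T\max_{y\in X}\sum_{t=1}^TQ\big(y,x^{(t)}\big)=\frac1T\sum_u r_u(T)\le\frac{n\,g(T)}{T}.$$

By (3.3) this is the bound in Theorem 1.2. If $g(T)=o(T)$, then every limit point of the averages is an equilibrium, because $\Gamma$ is continuous. As $X$ is compact, the distance from $\bar x^{(T)}$ to the set of equilibria tends to zero. ∎

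This completes the proof of Theorem 1.2.

## 4 Games on Hypergraphs

In a *game on a hypergraph*, $E$ is an arbitrary finite family of nonempty sets of players. Each member $u$ of $e\in E$ receives a payoff $A^e_u(f)$ that depends only on the strategies of the members of $e$, and is given by an explicit table. We define $P_u$, $S_e$ and $W$ as in Section 2.

*Proof of Theorem 1.3:* The derivation of (3.1) and (3.2) used neither the size of the edges nor the constancy of $W$. Define $B^e_u=A^e_u-D^e_u$ as before. By (3.2), every hyperedge becomes constant-sum. By (3.1), the payoff of $u$ at $f$ changes in absolute value by $|W(f^u)-W(f^{u-1})|\le\delta$, and this bound passes to mixed profiles by expectation. Each new entry on $e$ is a signed sum of $2|e|+1$ old entries. ∎

**Remark 4.1.** (a) Identity (1.1) is false in this setting, even for zero-sum games. Take four players with two strategies each, and hyperedges $e=\{1,2,3\}$ and $e'=\{1,2,4\}$. When $f_1=f_2=2$, player 3 receives $1$ on $e$ and player 4 receives $-1$ on $e'$. All other payoffs are zero. Then $W=0$, but $S_e$, viewed as a matrix indexed by $(f_1,f_2)$, violates (1.1). Our transformation has player 2 collect the unit on $e'$ and pay it out on $e$.

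(b) Only the collapse extends to hypergraphs, and we make no such claim for properties (1)–(3). A single hyperedge can hold any three-player zero-sum game.

## References

[1] Bregman, L. M., Fokin, I. N.: On Separable Non-Cooperative Zero-Sum Games. Optimization 44(1), 69–84 (1998).

[2] Brown, G. W., von Neumann, J.: Solutions of Games by Differential Equations. In: Contributions to the Theory of Games, Annals of Mathematics Studies 24, 73–79 (1950).

[3] Cai, Y., Candogan, O., Daskalakis, C., Papadimitriou, C. H.: Zero-Sum Polymatrix Games: A Generalization of Minmax. Mathematics of Operations Research 41(2), 648–655 (2016).

[4] Cai, Y., Daskalakis, C.: On Minmax Theorems for Multiplayer Games. In: SODA (2011).

[5] Chen, X., Deng, X.: Settling the Complexity of Two-Player Nash Equilibrium. In: FOCS (2006).

[6] Daskalakis, C., Goldberg, P. W., Papadimitriou, C. H.: The Complexity of Computing a Nash Equilibrium. In: STOC (2006).

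[7] Daskalakis, C., Papadimitriou, C. H.: On a Network Generalization of the Minmax Theorem. In: ICALP (2009).

[8] Deng, X., Papadimitriou, C. H.: On the Complexity of Cooperative Solution Concepts. Mathematics of Operations Research 19(2), 257–266 (1994).

[9] Kadan, A., Fu, H.: Exponential Convergence of Gradient Methods in Concave Network Zero-Sum Games. arXiv:2007.05477 (2020).

[10] Khachiyan, L. G.: A Polynomial Algorithm in Linear Programming. Soviet Mathematics Doklady 20, 191–194 (1979).

[11] Nikaidô, H.: On a Method of Proof for the Minimax Theorem. Proceedings of the American Mathematical Society 10, 205–212 (1959).

[12] Nikaidô, H., Isoda, K.: Note on Non-Cooperative Convex Games. Pacific Journal of Mathematics 5, 807–815 (1955).

[13] Shapley, L. S.: A Value for n-Person Games. In: Contributions to the Theory of Games II, Annals of Mathematics Studies 28, 307–317 (1953).

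[14] von Neumann, J.: Zur Theorie der Gesellschaftsspiele. Mathematische Annalen 100, 295–320 (1928).

[15] Werner, T.: A Linear Programming Approach to Max-Sum Problem: A Review. Research Report CTU–CMP–2005–25, Czech Technical University (2005).

## Deferred Details

### A Existence of an Equilibrium

*Proof of Lemma 3.1:* Write $s_+=\max(s,0)$. Let $x$ minimize the continuous function

$$\Phi(x)=\sum_{f\text{ pure}}\big(Q(f,x)_+\big)^2$$

over the compact set $X$, and put $a_f=Q(f,x)_+$. Suppose that $Z=\sum_fa_f>0$. Then $y=\frac1Z\sum_fa_f\,f$ is a convex combination of vertices of $X$, so the segment from $x$ to $y$ lies in $X$. The function $(s_+)^2$ has derivative $2s_+$, and $Q$ is affine in each argument. Hence

$$\frac{d}{dt}\Phi\big(x+t(y-x)\big)\Big|_{t=0}=2\sum_fa_f\big(Q(f,y)-Q(f,x)\big)=2Z\,Q(y,y)-2\sum_fa_f^2 .$$

This is negative because $Q(y,y)=0$, contradicting the choice of $x$. So $Q(f,x)\le0$ at every vertex $f$ of $X$. The affine function $Q(\cdot,x)$ attains its maximum at a vertex, and therefore $\Gamma(x)\le0$. ∎

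### B The Transformation in Matrix Form

This appendix is for comparison only, and no proof depends on it. Let $e=\{u,v\}$ with $u<v$, and put $S_{i,j}=A^{u,v}_{i,j}+A^{v,u}_{j,i}$. The walk of Section 3.1 takes the endpoints from $(1,1)$ to $(i,1)$ to $(i,j)$, so the new matrices are

$$B^{u,v}_{i,j}=A^{u,v}_{i,j}-(S_{i,1}-S_{1,1}),\qquad B^{v,u}_{j,i}=A^{v,u}_{j,i}-(S_{i,j}-S_{i,1}).$$

Of the two formulas in [4, Section 3.1], these are the second applied to $u$ and the first applied to $v$. The proof in [4] uses both formulas at both endpoints, and needs (1.1) to know that they agree. Ordering the players assigns one formula to each endpoint, so their agreement is never needed.
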